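\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bP}{\bm\Psi}
\newcommand{\dmax}{\delta_{\max}}
\newcommand{\dtot}{\delta_{\mathrm{tot}}}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
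\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\title{Fundamental Limits of Cross-Sectional\\ Regression Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factors obtained by regressing returns on $K$ characteristics have betas that differ from the characteristics by a relative discrepancy $\delta$. We determine the largest population Sharpe ratio such factors can reach, over all choices of characteristics, for given $K$ and $\delta$. The setting is a large cross-section in which the distribution of the squared Sharpe ratio over the log variances of the principal components converges at a resolution finer than $1/K$. As $K$ grows and $K\delta$ tends to a positive limit, the answer is an explicit sine law in $K\delta$. The factors can span the efficient portfolio in the limit exactly when $K\delta$ reaches one quarter of the length of the set on which the limiting distribution has positive density. For finite cross-sections we find the exact worst-case value of the largest discrepancy under a bound on the condition number: allowing $q$ times as many characteristics replaces the condition number by its $q$-th root.

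\vspace{2ex}
\noindent\textbf{Keywords:} asset pricing; characteristics; Fama--MacBeth regression; loading discrepancy; factor spanning; large economies; uncertainty principle

\vspace{2ex}
\noindent\textbf{JEL classification:} G11, G12, C38
\end{abstract}

\section{Introduction}\label{sec:intro}
Most characteristics-based factor models take their factors from a cross-sectional regression. The excess returns of $n$ assets are regressed on a matrix $\bP_t$ of $K$ characteristics,
\begin{equation}\label{eq:model}
\bm x_{t+1}=\bP_t\bm f_{t+1}+\bm\epsilon_{t+1},\qquad \bm f_{t+1}=\bP_t^+\bm x_{t+1},
\end{equation}
and the characteristics are then read as the betas of the factors. \citet{fs26} show that this reading is correct only when the span of the characteristics is invariant under the moment matrix of returns. With a constant and three characteristics they measure discrepancies between 19 and 48 percent. The same invariance is the spanning condition of \citet{kn23}, who argue that it becomes more plausible as characteristics are added. But every added characteristic is one more loading that has to match a beta. Our question is therefore: \emph{how many characteristics does it take for regression factors to span the efficient portfolio and to have their loadings as betas?}

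Our main contribution is an exact answer for large cross-sections. Three quantities compete: the number $K$ of characteristics, the relative discrepancy $\delta$ between loadings and betas, and the squared Sharpe ratio that the factors miss. The economy enters through one object. Distribute the maximal squared Sharpe ratio over the principal components of returns, and place each component at the logarithm of its variance. Assume that this distribution, apart from finitely many components, converges as $n$ grows, at a resolution finer than $1/K$ (Assumption~\ref{ass:spec}). Let $w$ be the density of the absolutely continuous part of the limit. Theorem~\ref{thm:sine} shows that if $K\to\infty$ and $K\delta\to a\in(0,\infty)$, the smallest loss of squared Sharpe ratio over \emph{all} loading matrices converges to
\begin{equation}\label{eq:introsine}
\min\Big\{\int w(s)\big(1-\sin\theta(s)\big)\,ds:\ 0\le\theta\le\frac\pi2,\ \int\theta(s)\,ds\le2\pi a\Big\}.
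\end{equation}
In particular, spanning is possible in the limit if and only if
\begin{equation}\label{eq:introthreshold}
\lim K\delta\ \ge\ \ell/4,
\end{equation}
where $\ell$ is the length of the set on which $w>0$. The theorem covers any fixed number of target portfolios in the same way. Behind it is a conservation law, Theorem~\ref{thm:cons}. Additional characteristics can make every single discrepancy small, but in a model that spans, the discrepancies then add up to at least $\ell/4$ in the limit. Pervasive factors do not contribute to $\ell$, however strong they are. The cost comes entirely from premia spread over a continuum of small risks.

Our second contribution is to compute $\ell$ in two cases. In a strict factor model with independent normal characteristics and idiosyncratic volatilities distributed with positive density between $\underline\sigma$ and $\overline\sigma$, the threshold in \eqref{eq:introthreshold} is $\frac12\log(\overline\sigma/\underline\sigma)$ per target, for all $K=o(n)$. If the regression is weighted by a sample covariance matrix from $T$ independent normal observations, with $n/T\to c\in(0,1)$, estimation error creates a continuum by itself. With the discrepancy measured in the weighted norm and $K\le n^{1-\varepsilon}$, the threshold is then $\artanh\sqrt c$ per target, whatever the true moments are. We also show that, under Assumption~\ref{ass:spec}, principal components, risk-premium principal components and repeated addition of betas cannot attain the rate $1/K$ while capturing a positive share of the continuous part.

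Our third contribution concerns finite cross-sections. Suppose that $m$ named characteristics must be retained and that the covariance matrix has condition number at most $\kappa$. Theorem~\ref{thm:root} shows that the largest discrepancy of the best model with $K$ characteristics has the exact worst-case value $\sinh\big(\log\kappa/(2\lfloor K/m\rfloor)\big)$. For $K=m$ this is a form of the Kantorovich inequality.

The closest paper is \citet{fs26}, from which we take the question and the two diagnostics, the loading discrepancy and the risk-premium gap. They characterize when each of the two is zero, treat large economies in which the loadings span pervasive factors and the premia, and leave a general asymptotic theory of admissibility and spanning open. We develop such a theory for regression factors with a given weighting, including the exact trade-off when the conditions fail.

All results concern population moments. The lower bounds hold for every loading matrix, including one chosen with full knowledge of those moments, so they apply to any method of finding characteristics. The loadings that attain the bounds are built from the covariance matrix and the targets. They show that the bounds are exact and are not proposed as estimators.

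Section~\ref{sec:setting} describes the setting, Section~\ref{sec:frontier} states the main results, and Section~\ref{sec:practice} applies them to methods in use. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:matrix} contains the matrix tools, Appendix~\ref{app:unc} the uncertainty inequality behind \eqref{eq:introsine}, and Appendix~\ref{app:proofs} the proofs.

\paragraph{Related literature.}
Representation \eqref{eq:model} goes back to \citet{fm73} and includes instrumented principal components \citep{kps19} and risk-premium principal components \citep{lp20}. \citet{dmrs20} improve characteristic portfolios by hedging with estimated betas. Whether premia sit on a few large principal components \citep{kns18} or on very many small ones \citep{dkkm23} is debated, and our results cover both cases. Invariance as the condition for the efficiency of least squares is classical \citep{kruskal68}, as are bounds on its inefficiency for a fixed design \citep{bw75}. We optimize over enlargements of the design.

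The mathematical background is the perturbation theory of self-adjoint operators. Cutting vectors into spectral slices is the device of the Weyl--von Neumann theorem, and the Kato--Rosenblum theorem shows that absolutely continuous spectrum survives trace class perturbations, see \citet[Chapter~X]{kato80}. Singular spectrum is no such obstruction \citep{cp76}. \citet{voic79} computes the smallest limiting trace norm of the commutator of the operator with finite-rank positive contractions that increase to the identity. In our units his formula gives $\ell/(2\pi)$ as a lower bound for the threshold, while slicing a flat spectrum requires $\ell/\sqrt{12}$. The constant $1/4$ occurs in bounds on the spectrum of Jacobi matrices \citep{ds83,ss11} and of periodic block Jacobi matrices \citep{kuts15}. Our proofs adapt the speed limit of \citet{mt45}, and the construction is related to the gradual rotations of Berg's technique \citep{dav84}. To our knowledge, the arcsine inequality of Proposition~\ref{prop:unc}, the frontier \eqref{eq:introsine} with its attainment at the minimal rank, and the lower bound in Theorem~\ref{thm:root} for $K>m$ are new.

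\section{Regression Factors}\label{sec:setting}
This section defines the discrepancy, the loss from imperfect spanning, and the class of large economies.

\subsection{Notation}
We fix one period, take all moments conditional on the information at its start, and drop the time index. The return vector $\bm x$ has mean $\bm\mu$ and positive definite covariance matrix $\bS$. A singular $\bS$ is covered by restriction to $\Ima\bS$, provided that the premia and the loadings lie in that space. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Frobenius and operator norms, and $|\cdot|$ for the Euclidean norm of a vector or the Lebesgue measure of a set.

\subsection{The loading discrepancy}
The span of the factors depends on a loading matrix only through its column space. We therefore take the $k$ columns of $\bP$ to be orthonormal. The factors and their betas are then
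\[
\bm f=\bP^\top\bm x,\qquad \bm\beta=\bS\bP(\bP^\top\bS\bP)^{-1}.
\]
Let $d_1\ge\dots\ge d_k$ be the singular values of $\bm\beta-\bP$. The \emph{loading discrepancy}, the \emph{largest discrepancy} and the \emph{total discrepancy} are
\[
\delta(\bP)\coloneqq\frac{\|\bm\beta-\bP\|_2}{\|\bP\|_2},\qquad
\dmax(\bP)\coloneqq d_1,\qquad
\dtot(\bP)\coloneqq\sum_{i=1}^kd_i.
\]
The first is the diagnostic of \citet{fs26} for orthonormalized characteristics. The second bounds that diagnostic under every other standardization, because the loadings $\bP\bm A$ have betas $\bm\beta\bm A$ for invertible $\bm A$. Since $\delta^2=k^{-1}\sum_id_i^2$,
\begin{equation}\label{eq:norms}
\delta\le\dmax\le\sqrt k\,\delta,\qquad \dtot\le k\,\delta.
\end{equation}

\subsection{Targets and factor spanning}
Let $\bm g=\bm\Gamma^\top\bm x$ be $m$ \emph{target portfolios} that the factors are meant to span. The \emph{spanning loss} is
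\[
\Ucal(\bP)\coloneqq\min_{\bm A}\ \tr\cov[\bm g-\bm A\bm f].
\]
The leading case is the efficient portfolio, $m=1$ and $\bm\Gamma=\bS^{-1}\bm\mu$. Then
\begin{equation}\label{eq:srloss}
\Ucal(\bP)=\bm\mu^\top\bS^{-1}\bm\mu-\bm\mu^\top\bP(\bP^\top\bS\bP)^{-1}\bP^\top\bm\mu=\SR^2-\SR_{\bm f}^2,
\end{equation}
the difference between the maximal squared Sharpe ratios of the assets and of the factors. A second case is $\bm\Gamma=\bS^{-1}\bm\Phi$ for $m$ named characteristics $\bm\Phi$. These targets span the GLS factors of $\bm\Phi$, and so the efficient portfolio for every premium vector in $\Ima\bm\Phi$.

\begin{remark}[Weighting and Centering]\label{rem:weight}
A regression with an invertible weight matrix $\bm S$ is the unweighted regression of $\bm S\bm x$ on $\bm S\bP$. All results apply to it with $\bm S\bS\bm S^\top$ in place of $\bS$, the discrepancy being measured after multiplication by $\bm S$. The theorems also hold with the second moment matrix in place of $\bS$. Betas then become the regression loadings without intercept that \citet{fs26} use, and $\Ucal$ becomes a mean squared error.
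\end{remark}

\subsection{Large economies}
Consider a sequence of economies indexed by $n$, with a fixed number $m$ of targets. Let $\lambda_i$ and $\bm p_i$ be the eigenvalues and orthonormal eigenvectors of $\bS$, and put $\bm y_i\coloneqq\lambda_i^{1/2}\bm\Gamma^\top\bm p_i$, so that $\cov[\bm g]=\sum_i\bm y_i\bm y_i^\top$. We may set aside a bounded number $r$ of principal components, typically the pervasive ones. The others define the \emph{spectrum of the targets}, the matrix-valued measure
\[
\bm\nu_n(B)\coloneqq\sum_{i\ \text{retained}:\ \log\lambda_i\in B}\bm y_i\bm y_i^\top,\qquad B\subseteq\R.
\]
For the efficient portfolio, $y_i^2=(\bm\mu^\top\bm p_i)^2/\lambda_i$ is the squared Sharpe ratio of the $i$-th principal component. For a measure $\bm\nu$ and $h>0$ let $\bm\nu^h(s)\coloneqq\bm\nu((s-h,s])/h$ denote its moving average.

\begin{assumption}[Limiting Spectrum]\label{ass:spec}
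The total variance $\tr\cov[\bm g]$ is bounded in $n$, and the number of characteristics allowed satisfies $K_n\to\infty$. There are a finite measure $\bm\nu$ on $\R$, with positive semidefinite $m\times m$ matrices as values, and bandwidths $h_n>0$ such that
\begin{equation}\label{eq:res}
K_nh_n\to0\qquad\text{and}\qquad\int\big\|\bm\nu_n^{h_n}(s)-\bm\nu^{h_n}(s)\big\|_1\,ds\to0.
\end{equation}
\end{assumption}

Some limit on $K_n$ is needed, since $n$ characteristics span everything with zero discrepancy. The following lemma shows that, for a convergent spectrum, \eqref{eq:res} is only a limit of this kind.

\begin{lemma}[Slow Growth]\label{lem:slow}
If $\bm\nu_n\to\bm\nu$ weakly, there is a sequence $\overline K_n\to\infty$ such that \eqref{eq:res} can be met whenever $K_n\le\overline K_n$.
\end{lemma}

Suppose that all but $r$ eigenvalues stay in a compact subset of $(0,\infty)$, as in an approximate factor structure \citep{cr83} with residual risk bounded below, and that the variance of the targets is bounded. Then every subsequence of economies has a further subsequence along which $\bm\nu_n$ converges weakly.

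Write $\bm\nu(ds)=\bm w(s)\,ds+\bm\nu_{\rm s}(ds)$ for the Lebesgue decomposition, and let $w_1(s)\ge\dots\ge w_m(s)\ge0$ be the eigenvalues of $\bm w(s)$. We call $\int\tr\bm w$ the \emph{diffuse variance} of the targets and
\[
\ell\coloneqq\int\rank\bm w(s)\,ds=\sum_{j=1}^m\big|\{w_j>0\}\big|\ \in[0,\infty]
\]
their \emph{spectral length}.

\begin{example}[Running Example]\label{ex:run}
Let $\bS=\bm B\bm B^\top+\diag(\sigma_1^2,\dots,\sigma_n^2)$, where $\bm B$ is a nonrandom $n\times r$ matrix with $\lambda_{\min}(\bm B^\top\bm B)\to\infty$, and the $\log\sigma_i^2$ are independent draws from a compactly supported distribution $\varpi$. The named characteristics are $\bm\Phi=\bm B\bm A+n^{-1/2}\bm Z$, where $\bm A$ is a fixed $r\times m$ matrix and $\bm Z$ has independent standard normal entries, independent of the volatilities. The targets are $\bm\Gamma=\bS^{-1}\bm\Phi$, and the scaling keeps their variance bounded. Appendix~\ref{app:examples} shows that Assumption~\ref{ass:spec} holds in probability for every $K_n\to\infty$ with $K_n=o(n)$, and that
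\begin{equation}\label{eq:exspec}
\bm\nu(ds)=e^{-s}\varpi(ds)\,\bm I_m.
\end{equation}
\end{example}

\section{The Spanning Frontier}\label{sec:frontier}
We begin with two statements that need no limit, and then turn to the main theorem.

\subsection{Finite cross-sections}
A researcher who has named $m$ characteristics may add others as controls. If the named ones span the premia, residual risk is unpriced in every such enlargement. The first theorem says exactly how much the best controls can be guaranteed to achieve.

\begin{theorem}[Root Law]\label{thm:root}
Let $1\le m\le K$, $q\coloneqq\lfloor K/m\rfloor$ and $\kappa>1$. Then
\begin{equation}\label{eq:root}
\max_{n,\,\bS,\,\bm\Phi}\ \ \min_{\substack{\Ima\bP\supseteq\Ima\bm\Phi\\ \rank\bP\le K}}\dmax(\bP)=\sinh\Big(\frac{\log\kappa}{2q}\Big)=\frac{\kappa^{1/q}-1}{2\kappa^{1/(2q)}}.
\end{equation}
The maximum is over all $n\ge m$, all covariance matrices with condition number at most $\kappa$, and all $n\times m$ matrices $\bm\Phi$ of rank $m$. It is attained at $n=m(q+1)$.
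\end{theorem}

In the worst case nothing is gained until the number of characteristics is doubled, and doubling takes the square root of the condition number. For $\kappa=1000$, a guarantee of ten percent takes 35 columns per named characteristic. Since $\bm\Phi$ is arbitrary, the same formula holds if the model must contain $\Ima(\bS^{-1}\bm\Phi)$ instead, that is, if it must span the GLS factors exactly.

The second statement applies to a given economy and shows why the spectrum matters. A factor whose loadings are close to its betas can draw only on principal components of nearly equal variance.

\begin{proposition}[Sharpe Ratio Bound]\label{prop:finite}
If $\rank\bP\le K$ and $\delta(\bP)\le\delta$ for some $\delta>0$, then
\[
\SR_{\bm f}^2\le K\,\sup_{s\in\R}\ \sum_{i=1}^n\frac{2\delta^2}{\delta^2+(\log\lambda_i-s)^2}\,\frac{(\bm\mu^\top\bm p_i)^2}{\lambda_i}.
\]
\end{proposition}

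When the squared Sharpe ratio is spread with a flat density $w$, the right-hand side is about $2\pi wK\delta$. This identifies $K\delta$ as the relevant budget. The bound treats the factors one at a time, however, and so ignores that they compete for the same premium.

\subsection{Large cross-sections}
For $a\ge0$ define the \emph{spanning frontier}
\begin{equation}\label{eq:F}
F(a)\coloneqq\min\Big\{\sum_{j=1}^m\int w_j\,(1-\sin\theta_j)\,ds:\ \sum_{j=1}^m\int\theta_j\,ds\le2\pi a\Big\},
\end{equation}
where the minimum is over measurable functions $\theta_j:\R\to[0,\pi/2]$. The function $F$ is convex and nonincreasing, hence continuous on $(0,\infty)$. It equals the diffuse variance at $a=0$ and vanishes exactly for $a\ge\ell/4$.

In between it has a closed form. For $\zeta>0$ and $v\ge0$, the function $\theta\mapsto v\sin\theta-\zeta\theta$ is maximal at $\vartheta_\zeta(v)\coloneqq\arccos\min\{1,\zeta/v\}$, with $\vartheta_\zeta(0)=0$. For $0<a<\ell/4$ therefore
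\begin{equation}\label{eq:water}
F(a)=\sum_j\int\Big(w_j-\sqrt{(w_j^2-\zeta^2)_+}\Big)ds,\quad\text{where}\quad\sum_j\int\vartheta_\zeta(w_j)\,ds=2\pi a.
\end{equation}
Such a level $\zeta$ exists because the last sum is continuous in $\zeta$ and runs from $\pi\ell/2$ to zero.

\begin{theorem}[Sine Law]\label{thm:sine}
Let Assumption~\ref{ass:spec} hold, and let $\delta_n>0$ satisfy $K_n\delta_n\to a\in(0,\infty)$. Then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\ \min\big\{\Ucal(\bP):\ \rank\bP\le K_n,\ \delta(\bP)\le\delta_n\big\}=F(a).
\end{equation}
The limit is the same under the stronger constraint $\dmax(\bP)\le\delta_n$. In particular, the spanning loss can be made to vanish if and only if $a\ge\ell/4$.
\end{theorem}

The lower bound in \eqref{eq:main} follows from a statement about the total discrepancy, in which the number of characteristics enters only through Assumption~\ref{ass:spec}.

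\begin{theorem}[Conservation of Discrepancy]\label{thm:cons}
Let Assumption~\ref{ass:spec} hold, and let $\bP_n$ be loading matrices with $\rank\bP_n\le K_n$, $\dmax(\bP_n)\to0$ and $\limsup_n\dtot(\bP_n)\le a<\infty$. Then
\[
\liminf_{n\to\infty}\Ucal(\bP_n)\ge F(a).
\]
Consequently, if $\rank\bP_n\le K_n$ and both $\dmax(\bP_n)$ and $\Ucal(\bP_n)$ tend to zero, then $\liminf_n\dtot(\bP_n)\ge\ell/4$.
\end{theorem}

We note three consequences.

First, under Assumption~\ref{ass:spec} the intuition of \citet{kn23} is correct for well-chosen characteristics. Since $F(a)\to0$ as $a\to\infty$, the discrepancy and the spanning loss can be sent to zero together. If $0<\ell<\infty$, the number of characteristics needed for a discrepancy $\delta$ is $\ell/(4\delta)$ to first order.

Second, the singular part $\bm\nu_{\rm s}$ and the $r$ components set aside do not appear in $F$. They can be spanned with a vanishing fraction of the characteristics.

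Third, the returns to additional characteristics diminish. Take the efficient portfolio as the target and suppose that $w$ is constant on its support. Then \eqref{eq:srloss} and \eqref{eq:water} give, for the best loadings,
\[
\SR^2-\SR_{\bm f}^2\ \longrightarrow\ \Big(1-\sin\frac{2\pi a}{\ell}\Big)\int w,\qquad0<a\le\frac\ell4.
\]
The slope at zero is that of Proposition~\ref{prop:finite}. Half of the characteristics needed for spanning deliver 71 percent of the diffuse squared Sharpe ratio.

The proofs treat log variance as a position variable. A small discrepancy confines each factor to a short range of positions, so its Fourier transform can vary only slowly. The diffuse part of a target is spread over a long range, so its Fourier transform is a narrow spike by comparison. Proposition~\ref{prop:unc} bounds how much of such a spike an orthonormal system can cover. The optimal loadings are the target weights filtered through overlapping functions of $\log\bS$. At the threshold these functions are, up to truncation and scaling, the translates of $\cos(\pi s/2)/(1-s^2)$ by multiples of four.

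\medskip\noindent\textbf{Example~\ref{ex:run}, continued.} With equal idiosyncratic volatilities, or finitely many volatility classes, $\ell=0$. This is the situation of the isotropic models in \citet{kn23} and \citet{fs26}. If instead $\varpi$ has a positive density on its support $[\log\underline\sigma^2,\log\overline\sigma^2]$, the threshold is
\[
\frac\ell4=\frac m2\log\frac{\overline\sigma}{\underline\sigma}.
\]
For volatilities between 15 and 75 percent it equals $0.80\,m$. To first order, a discrepancy of five percent then takes 16 characteristics for each one that is to be spanned. The threshold does not depend on the number or the strength of the pervasive factors.

\section{Implications for Current Practice}\label{sec:practice}

\subsection{Estimated weightings}
Weighting the regression by the true inverse covariance matrix collapses the spectrum to a point and removes the discrepancy. This is the covariance form of the remedy of \citet{fs26}. An estimated weighting spreads the spectrum again, by an amount that is the same in every economy.

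\begin{corollary}[Estimated GLS]\label{cor:gls}
Let $\hat\bS$ be the sample covariance matrix of $T$ independent normal return vectors with arbitrary mean and positive definite covariance matrix, where $n/T\to c\in(0,1)$. Use the weighting $\bm S=\hat\bS^{-1/2}$ as in Remark~\ref{rem:weight}, and take $m$ nonrandom targets with $\cov[\bm g]=\bm I_m$. Let $K_n\to\infty$ with $K_n\le n^{1-\varepsilon}$ for some $\varepsilon>0$, and let $K_n\delta_n\to a\in(0,\infty)$. Then \eqref{eq:main} holds in probability, with each $w_j$ equal to the density of $-\log\xi$ for a Marchenko--Pastur variable $\xi$ with ratio $c$. The spanning loss can be made to vanish if and only if
\[
a\ \ge\ m\artanh\sqrt c.
\]
\end{corollary}

The loadings may depend on the sample and on the true moments. The threshold per target is $0.55$ with four observations per asset, and it diverges as $n/T$ approaches one.

\subsection{Principal components and added betas}
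Several common constructions confine the discrepancy to a few directions. Since $\bm\beta-\bP=(\bm I-\bP\bP^\top)\bS\bP(\bP^\top\bS\bP)^{-1}$, the rank of $\bm\beta-\bP$ is zero for principal components. It is at most one for risk-premium principal components, whose span is invariant under $\bS$ plus a multiple of $\bm\mu\bm\mu^\top$. If one starts from $q$ characteristics $\bm\Phi$ and repeatedly appends the betas of the current factors, the span is that of $\bm\Phi,\bS\bm\Phi,\dots,\bS^j\bm\Phi$, and the rank is at most $q$.

\begin{corollary}[Discrepancy of Bounded Rank]\label{cor:rank}
Let Assumption~\ref{ass:spec} hold, let $\rank\bP_n\le K_n$, and let $\rank(\bm\beta_n-\bP_n)$ be bounded. If $\limsup_n\Ucal(\bP_n)<\int\tr\bm w$, then
\[
\liminf_n\dmax(\bP_n)>0\qquad\text{and}\qquad\liminf_n\sqrt{K_n}\,\delta(\bP_n)>0.
\]
\end{corollary}

Principal components thus lose at least the whole diffuse variance. The other two methods can do better only if some combination of their loadings stays away from its beta. No choice of the risk-premium weight or of the number of rounds changes this. Their loading discrepancy is then at least of order $K^{-1/2}$, where $K^{-1}$ is attainable.

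\subsection{The risk-premium gap}
The second diagnostic of \citet{fs26} is the share $|(\bm I-\bP\bP^\top)\bm\mu|/|\bm\mu|$ of the premia that lies outside the span of the loadings. It measures the distance from admissibility, and it obeys the same law.

\begin{corollary}[Trade-off between the Two Diagnostics]\label{cor:gap}
Let all eigenvalues of $\bS$ lie in a compact subset of $(0,\infty)$ that does not depend on $n$, let $\bm\mu\ne\bm0$, and let Assumption~\ref{ass:spec} hold for $\bm\Gamma=\bS^{-1/2}\bm\mu/|\bm\mu|$. Then Theorem~\ref{thm:sine} holds with the squared risk-premium gap in place of $\Ucal$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}
Regression factors are expected to be few, to have their characteristics as betas, and to span the efficient portfolio. In large economies with a limiting spectrum, the sine law describes exactly which combinations of the three are possible. Premia on finitely many factors create no conflict. Premia spread over a continuum of variances require the product of the number of characteristics and the discrepancy to reach one quarter of the spectral length. Dispersed idiosyncratic volatilities produce such a continuum, and so does weighting by a sample covariance matrix.

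Two questions remain open. We let the characteristics adapt to the covariance matrix of each period, and we do not know the frontier for characteristics that must serve several covariance matrices at once. We also do not know how closely the frontier can be approached by loadings estimated from data.

\appendix

\section{Matrix Preliminaries}\label{app:matrix}
We use eigenvalue interlacing, Weyl's perturbation bound and von Neumann's trace inequality \citep{hj13}, and two further inequalities. For positive definite $\bm A,\bm B$ and every unitarily invariant norm,
\begin{equation}\label{eq:emi}
\|\log\bm A-\log\bm B\|\le\|\log(\bm A^{-1/2}\bm B\bm A^{-1/2})\|,
\end{equation}
see \citet{bhatia03}. For positive semidefinite $\bm A,\bm B$,
\begin{equation}\label{eq:ps}
\|\bm A^{1/2}-\bm B^{1/2}\|_2^2\le\|\bm A-\bm B\|_1,
\end{equation}
see \citet{ps70}. We write $[\bm A,\bm B]\coloneqq\bm A\bm B-\bm B\bm A$.

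All proofs work with standardized returns. Put
\[
\bm H\coloneqq\log\bS,\qquad\bm Y\coloneqq\bS^{1/2}\bm\Gamma,
\]
and let $\bm P$ be the orthogonal projection onto the \emph{factor space} $\Ima(\bS^{1/2}\bP)$. Every subspace of $\R^n$ is the factor space of a loading matrix, and least squares gives
\begin{equation}\label{eq:U}
\Ucal(\bP)=\|(\bm I-\bm P)\bm Y\|_2^2.
\end{equation}
We call $\bm L\coloneqq(\bm I-\bm P)\bm H\bm P$ the \emph{leakage} of the factor space. It satisfies $\|[\bm P,\bm H]\|_\infty=\|\bm L\|_\infty$.

\begin{lemma}[Discrepancy and Leakage]\label{lem:leak}
Let $t_i\coloneqq\arsinh d_i\le d_i$.
\begin{enumerate}
\item $\|\bm L\|_\infty\le t_1$, $\ \|\bm L\|_2^2\le\sum_it_i^2$ and $\|\bm L\|_1\le\sum_it_i$.
\item Suppose that the factor space lies in an invariant subspace of $\bm H$ on which the eigenvalues of $\bm H$ lie in an interval of length $b$. Then $t_1\le b/2$ and $\tanh t_1\le e^b\|\bm L\|_\infty$.
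\item If factor spaces lie in mutually orthogonal invariant subspaces of $\bm H$, the largest discrepancy of their sum is the maximum of their largest discrepancies.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bm F\coloneqq\bP^\top\bS\bP$. The columns of $\bm U\coloneqq\bS^{1/2}\bP\bm F^{-1/2}$ are an orthonormal basis of the factor space, and
\[
\bm U^\top\bS^{-1}\bm U=\bm F^{-1},\qquad\bm U^\top\bS\bm U=\bm F^{1/2}\bm\beta^\top\bm\beta\bm F^{1/2}.
\]
As $\bP^\top\bm\beta=\bm I$, we have $\bm\beta^\top\bm\beta=\bm I+(\bm\beta-\bP)^\top(\bm\beta-\bP)$. The product of the two displayed matrices therefore has eigenvalues $1+d_i^2=\cosh^2t_i$.

In blocks with respect to the factor space and its orthogonal complement, write
\[
\bS=\begin{bmatrix}\bm A&\bm B^\top\\\bm B&\bm D\end{bmatrix}=\bm N^{1/2}(\bm I+\bm X)\bm N^{1/2},\qquad\bm X=\begin{bmatrix}\bm0&\bm C^\top\\\bm C&\bm0\end{bmatrix},
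\]
with $\bm N=\diag(\bm A,\bm D)$ and $\bm C=\bm D^{-1/2}\bm B\bm A^{-1/2}$. By the Schur complement formula the same product is similar to $(\bm I-\bm C^\top\bm C)^{-1}$. The nonzero singular values of $\bm C$ are thus the nonzero numbers $\tanh t_i$. For the reflection $\bm J\coloneqq2\bm P-\bm I$ we have $\bm J\bS\bm J=\bm N^{1/2}(\bm I-\bm X)\bm N^{1/2}$. Hence the eigenvalues of $\bS^{-1}\bm J\bS\bm J$ other than one are $e^{\pm2t_i}$, for $t_i>0$.

(i) We have $\log\bS-\log(\bm J\bS\bm J)=\bm H-\bm J\bm H\bm J=2(\bm L+\bm L^\top)$. Its nonzero eigenvalues are $\pm2$ times the nonzero singular values of $\bm L$. Apply \eqref{eq:emi} for the three norms.

(ii) Restrict to the invariant subspace and rescale $\bS$ so that $\bm0\preceq\bm H\preceq b\bm I$. The eigenvalues of $\bS^{-1}\bm J\bS\bm J$ are at most $e^b$, so $2t_1\le b$. Since $\bm N\succeq\bm I$, we have $\tanh t_1\le\|\bm B\|_\infty=\|[\bm P,e^{\bm H}]\|_\infty$. Summing $\|[\bm P,\bm H^j]\|_\infty\le jb^{j-1}\|\bm L\|_\infty$ over the exponential series gives the claim.

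(iii) In a basis adapted to the invariant subspaces, $\bm\beta-\bP$ is block diagonal.
\end{proof}

\section{An Uncertainty Inequality}\label{app:unc}
This appendix proves the inequality that produces the sine, and constructs functions that nearly attain it. Let
\[
\psi(v)\coloneqq\tfrac12\arcsin(2v-1),\qquad\psi'(v)=\frac1{2\sqrt{v(1-v)}},\qquad0<v<1,
\]
with $\psi$ extended continuously to $[0,1]$.

\begin{lemma}[Arcsine Increments]\label{lem:inc}
If $\bm0\preceq\bm R\preceq\bm R'\preceq\bm I$ are Hermitian matrices, then
\[
\tr\psi(\bm R')-\tr\psi(\bm R)\ge\tr\arcsin(\bm R'-\bm R).
\]
\end{lemma}

\begin{proof}
Pass from $\bm R$ to $\bm R'$ by adding the rank-one terms of the spectral decomposition of $\bm R'-\bm R$ one at a time. All intermediate matrices have their eigenvalues in $[0,1]$. Consider a step that adds a term with trace $x$. The old and new eigenvalues interlace, $\alpha_1\le\alpha_1'\le\alpha_2\le\alpha_2'\le\cdots$. So $\tr\psi$ increases by the integral of $\psi'$ over $\bigcup_i[\alpha_i,\alpha_i']$, a subset of $[0,1]$ of measure $x$. The function $\psi'$ increases with the distance from $1/2$. The integral is therefore at least $\psi(\frac{1+x}2)-\psi(\frac{1-x}2)=\arcsin x$. Sum over the steps.
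\end{proof}

Let $n\ge m$, and let $M$ denote multiplication by the variable $s$ in $L^2(\R;\C^n)$. For $\tau>0$ and $y\in\R$ define
\[
k_{\tau,y}(s)\coloneqq(2\pi\tau)^{-1/2}\int_0^\tau e^{i\xi(s-y)}\,d\xi.
\]
By Plancherel's theorem these functions are orthonormal as $y$ runs through any translate of $(2\pi/\tau)\Z$, and $|k_{\tau,y}|^2$ is the Fej\'er kernel centered at $y$.

\begin{proposition}[Uncertainty Inequality]\label{prop:unc}
Let $P$ be the orthogonal projection onto a finite-dimensional space of compactly supported functions in $L^2(\R;\C^n)$, and let $L\coloneqq(I-P)MP$. Let $\bm B_\tau(y)$ be the $m\times m$ matrix with entries $\langle k_{\tau,y}\bm e_i,Pk_{\tau,y}\bm e_j\rangle$, $i,j\le m$. Then for every $\tau>0$,
\begin{equation}\label{eq:unc}
\int_\R\tr\arcsin\bm B_\tau(y)\,dy\le2\pi\|L\|_1.
\end{equation}
\end{proposition}

\begin{proof}
Write $P=UU^*$ with an isometry $U:\C^k\to L^2(\R;\C^n)$. Then $MU=U\bm A+LU$ with $\bm A\coloneqq U^*MU$ Hermitian. Let $\Pi_t$ be the projection onto the functions whose Fourier transform is supported in $[t,\infty)$, so that $\Pi_t=e^{itM}\Pi_0e^{-itM}$. Put $\bm R_t\coloneqq U^*\Pi_tU$.

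\emph{Step 1: a speed limit.} Since the range of $U$ is in the domain of $M$, the matrix $\bm R_t$ is continuously differentiable. With $C_t\coloneqq(I-P)\Pi_tU$,
\[
\dot{\bm R}_t=i[\bm A,\bm R_t]+i\big((LU)^*C_t-C_t^*LU\big),\qquad C_t^*C_t=\bm R_t-\bm R_t^2.
\]
For $0<\rho<1$ let $\psi_\rho(v)\coloneqq\frac12\arcsin(\rho(2v-1))$. This function is smooth near $[0,1]$ and satisfies $0\le\psi_\rho'\le\psi'$, so $\|C_t\psi_\rho'(\bm R_t)\|_\infty\le1/2$. The commutator contributes nothing to $\tr(\psi_\rho'(\bm R_t)\dot{\bm R}_t)$. Hence
\[
\Big|\frac d{dt}\tr\psi_\rho(\bm R_t)\Big|\le2\|L\|_1\|C_t\psi_\rho'(\bm R_t)\|_\infty\le\|L\|_1.
\]
Integrating and letting $\rho\uparrow1$ gives $\tr\psi(\bm R_0)-\tr\psi(\bm R_\tau)\le\tau\|L\|_1$.

\emph{Step 2: the increment.} The operator $D\coloneqq\Pi_0-\Pi_\tau$ is a projection. The matrix $\bm R_0-\bm R_\tau=U^*DU$ has the same nonzero eigenvalues as $DPD$. Lemma~\ref{lem:inc} and Step~1 give
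\[
\tr\arcsin(DPD)\le\tau\|L\|_1.
\]

\emph{Step 3: localization.} The arcsine is convex and nonnegative on $[0,1]$. By Jensen's inequality, every orthonormal family $(\phi_l)$ in the range of $D$ satisfies $\sum_l\arcsin\langle\phi_l,P\phi_l\rangle\le\tr\arcsin(DPD)$. Take the family $k_{\tau,y}\bm v$, where $y\in y_0+(2\pi/\tau)\Z$ and $\bm v$ runs through an orthonormal eigenbasis of $\bm B_\tau(y)$. This yields
\[
\sum_{y\in y_0+(2\pi/\tau)\Z}\tr\arcsin\bm B_\tau(y)\le\tau\|L\|_1.
\]
Integration over $y_0\in[0,2\pi/\tau]$ proves \eqref{eq:unc}.
\end{proof}

\begin{lemma}[Extremal Filters]\label{lem:filter}
Let $0<\theta\le\pi/2$, $p\coloneqq2\pi/\theta$ and $0<\varepsilon<1$. There is a compactly supported Lipschitz function $\gamma:\R\to\R$ with $(\int\gamma)^2\ge(1-\varepsilon)p\sin\theta$ whose translates $\gamma_k\coloneqq\gamma(\cdot-kp)$ satisfy, for every finitely supported real sequence $\bm c$,
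\[
(1-\varepsilon)|\bm c|\le\Big\|\sum_kc_k\gamma_k\Big\|_{L^2}\le|\bm c|,\qquad\Big\|\sum_kc_k(s-kp)\gamma_k\Big\|_{L^2}\le|\bm c|.
\]
\end{lemma}

\begin{proof}
Let $\rho\coloneqq\cos\theta/(1+\sin\theta)\in[0,1)$ and $v_j\coloneqq\sqrt{\sin\theta}\,\rho^{|j|}$ for $j\in\Z$, with $0^0=1$. Summing geometric series gives $\sum_jv_j^2=1$ and $\sum_jv_jv_{j+1}=\cos\theta$. Define
\[
G(j\theta+t)\coloneqq\frac{v_j\sin(\theta-t)+v_{j+1}\sin t}{\sin\theta},\qquad j\in\Z,\quad0\le t\le\theta.
\]
The function $G$ is even and Lipschitz, decays exponentially, and has $G(0)^2=\sin\theta$. For $0\le t\le\theta$, the sequence $(G(j\theta+t))_j$ moves at unit speed along the great circle in $\ell^2(\Z)$ from $(v_j)_j$ to $(v_{j+1})_j$. Hence
\[
\sum_jG(\xi+j\theta)^2=1\ \text{ for all }\xi,\qquad\sum_jG'(\xi+j\theta)^2=1\ \text{ for almost all }\xi.
\]
Let $G_R$ be the convolution of $G$ with the probability density whose characteristic function is $(1-|s|/R)_+$. By Jensen's inequality both sums are at most one for $G_R$. The map $\xi\mapsto(G(\xi+j\theta))_j$ is bounded and Lipschitz into $\ell^2(\Z)$. So, as $R\to\infty$, the first sum for $G_R$ tends to one uniformly in $\xi$, and $G_R(0)\to G(0)$. Put
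\[
\gamma(s)\coloneqq(2\pi\theta)^{-1/2}\int G_R(\xi)e^{is\xi}\,d\xi.
\]
This is a real smooth function times $(1-|s|/R)_+$, and $\int\gamma=\sqrt p\,G_R(0)$. The function $\hat c(\xi)\coloneqq\sum_kc_ke^{-ikp\xi}$ has period $\theta$ and mean square $|\bm c|^2$. By Plancherel's theorem,
\[
\Big\|\sum_kc_k\gamma_k\Big\|_{L^2}^2=\frac1\theta\int_0^\theta|\hat c(\xi)|^2\sum_jG_R(\xi+j\theta)^2\,d\xi.
\]
The same formula with $G_R'$ in place of $G_R$ holds for $\sum_kc_k(s-kp)\gamma_k$. Take $R$ large.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:slow}}
For fixed $h$, weak convergence gives $\bm\nu_n^h(s)\to\bm\nu^h(s)$ for all but countably many $s$. The norm of the difference is at most $\tr\bm\nu_n^h+\tr\bm\nu^h$, and $\int\tr\bm\nu_n^h=\tr\bm\nu_n(\R)\to\int\tr\bm\nu^h$. By generalized dominated convergence, $\int\|\bm\nu_n^h-\bm\nu^h\|_1\to0$. This remains true along a sequence $h_n$ that tends to zero slowly enough. Take $\overline K_n=h_n^{-1/2}$.\qed

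\subsection{Proof of Theorem~\ref{thm:root}}
Put $b\coloneqq(\log\kappa)/q$.

\emph{Upper bound.} Cover the eigenvalues of $\bm H$ by $q$ disjoint intervals of length $b$, with spectral projections $\bm E_1,\dots,\bm E_q$. Let $\Ima\bP$ be the sum of the spaces $\Ima(\bm E_j\bm\Phi)$. It contains $\Ima\bm\Phi$ and has dimension at most $mq\le K$. By Lemma~\ref{lem:leak}(ii) and (iii), $\dmax(\bP)\le\sinh(b/2)$.

\emph{Lower bound.} Let $n=m(q+1)$, which exceeds $K$, and let
\[
\bm H=b\diag(0,1,\dots,q)\otimes\bm I_m,\qquad\bm\Phi=\bS^{-1/2}(\bm1_{q+1}\otimes\bm I_m).
\]
The condition number of $\bS=e^{\bm H}$ is $\kappa$. The factor space of any feasible $\bP$ contains the columns of $\bm1_{q+1}\otimes\bm I_m$ and has a nonzero orthogonal complement. Let $\bm u=(\bm u_0,\dots,\bm u_q)$, with $\bm u_j\in\R^m$, be a unit eigenvector of the compression of $\bm H$ to that complement, with eigenvalue $bz$. Then $\sum_j\bm u_j=\bm0$ and $(\bm H-bz\bm I)\bm u=\bm P\bm H\bm u=\bm L^\top\bm u$.

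The function $\bm\phi(t)\coloneqq\sum_j\bm u_je^{i(j-z)t}$ vanishes at $t=0$ and at $t=2\pi$. Wirtinger's inequality gives $\int_0^{2\pi}|\bm\phi'|^2\ge\frac14\int_0^{2\pi}|\bm\phi|^2$, that is, $\sum_j(j-z)^2|\bm u_j|^2\ge1/4$. Hence $\|\bm L\|_\infty\ge b/2$, and Lemma~\ref{lem:leak}(i) gives $\dmax(\bP)\ge\sinh(b/2)$.\qed

\subsection{Proof of Proposition~\ref{prop:finite}}
Let $\bm u_1,\dots,\bm u_k$ be an orthonormal eigenbasis of the compression of $\bm H$ to the factor space, with eigenvalues $s_j$. Then $(\bm H-s_j\bm I)\bm u_j=\bm L\bm u_j$. With $\bm Y=\bS^{-1/2}\bm\mu$, the Cauchy--Schwarz inequality gives
\[
(\bm u_j^\top\bm Y)^2\le\big(\delta^2+|\bm L\bm u_j|^2\big)\ \bm Y^\top\big(\delta^2\bm I+(\bm H-s_j\bm I)^2\big)^{-1}\bm Y.
\]
The left-hand sides sum to $\SR_{\bm f}^2$. By Lemma~\ref{lem:leak}(i), $\sum_j|\bm L\bm u_j|^2\le\sum_id_i^2\le K\delta^2$. Bound the last factor by its supremum over $s_j$.\qed

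\subsection{Proof of Theorem~\ref{thm:cons}}
Pass to a subsequence along which $\Ucal(\bP_n)$ tends to its lower limit and the log eigenvalues of the components set aside converge in $[-\infty,\infty]$. Write $h=h_n$, which tends to zero. Let $\overline{\bm\nu}_n$ be the spectrum of the targets with all components included. Identify $\Kcal\coloneqq L^2(\R;\C^m)$ with the first $m$ coordinates of $L^2(\R;\C^n)$.

\emph{Step 1: embedding the economy.} Define an isometry $\iota:\C^n\to L^2(\R;\C^n)$ by
\[
\iota\bm p_i\coloneqq h^{-1/2}\,1_{[\log\lambda_i,\,\log\lambda_i+h)}\,\bm p_i.
\]
Then $\|M\iota-\iota\bm H\|_\infty\le h$. The $n\times m$ matrix $(\iota\bm Y)(s)$ is a step function of $s$ with Gram matrix $\overline{\bm\nu}_n^h(s)$. Multiplication by a step function with unitary values commutes with $M$. By the polar decomposition we may compose $\iota$ with such a multiplication, and so assume that the columns of $\iota\bm Y$ lie in $\Kcal$ and are the columns of $\bm z_n(s)\coloneqq\overline{\bm\nu}_n^h(s)^{1/2}$.

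Let $P_n$ be the projection onto the image under $\iota$ of the complexified factor space, and let $L_n\coloneqq(I-P_n)MP_n$. Since $P_n$ has rank at most $K_n$, Lemma~\ref{lem:leak}(i) gives
\begin{equation}\label{eq:Ln}
\|L_n\|_\infty\le\dmax(\bP_n)+h\to0,\qquad\|L_n\|_1\le\dtot(\bP_n)+K_nh\le a+o(1).
\end{equation}
By \eqref{eq:U}, $\Ucal(\bP_n)=\|(I-P_n)\bm z_n\|_{L^2}^2$, where squared norms of matrix functions are summed over the columns. Differentiating $e^{-itM}P_ne^{itM}$ in $t$ gives
\begin{equation}\label{eq:comm}
\|[P_n,e^{itM}]\|_\infty\le|t|\,\|L_n\|_\infty.
\end{equation}

\emph{Step 2: the limit and its budget.} The compressions of $P_n$ to $\Kcal$ are positive contractions on one separable space. Along a further subsequence they converge in the weak operator topology. By \eqref{eq:Ln} and \eqref{eq:comm} the limit commutes with every $e^{itM}$. It is therefore multiplication by a measurable $m\times m$ matrix function $\bm T(s)$ with $\bm0\preceq\bm T(s)\preceq\bm I$. Write its eigenvalues in decreasing order as $\sin\theta_j(s)$, with $\theta_j(s)\in[0,\pi/2]$.

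For fixed $\tau$ and $y$, the matrix $\bm B_\tau(y)$ formed from $P_n$ converges to the Fej\'er mean $\int|k_{\tau,y}(s)|^2\bm T(s)\,ds$. As $\tau\to\infty$, this mean converges to $\bm T(y)$ for almost every $y$. Proposition~\ref{prop:unc}, the bound \eqref{eq:Ln} and two applications of Fatou's lemma give
\begin{equation}\label{eq:budget}
\sum_j\int\theta_j\,ds=\int\tr\arcsin\bm T(s)\,ds\le2\pi a.
\end{equation}

\emph{Step 3: removing the singular part.} Fix $\varepsilon>0$. Choose a Lebesgue null set that carries $\bm\nu_{\rm s}$ and contains the finite limits of the log eigenvalues set aside. Choose a compact set disjoint from it that carries all but $\varepsilon$ of $\int\tr\bm w$. Let $\chi:\R\to[0,1]$ be smooth, equal to one on this compact set, and supported in a bounded neighborhood of it. If the neighborhood is small enough, then $\int\chi^2\,d\tr\bm\nu_{\rm s}\le\varepsilon$, and $\chi^2\overline{\bm\nu}_n^h=\chi^2\bm\nu_n^h$ for all large $n$. Moving averages of $\bm w$ converge to $\bm w$ in $L^1$. So \eqref{eq:ps} and \eqref{eq:res} give
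\begin{align*}
\limsup_n\|\chi\bm z_n-\bm w^{1/2}\|_{L^2}^2&\le\limsup_n\int\|\chi^2\bm\nu_n^h-\bm w\|_1\,ds\\
&\le\int\chi^2\,d\tr\bm\nu_{\rm s}+\int(1-\chi^2)\tr\bm w\,ds\le2\varepsilon.
\end{align*}
By Fourier inversion and \eqref{eq:comm}, $\|[P_n,\chi(M)]\|_\infty\to0$. As $\|\bm z_n\|_{L^2}^2=\tr\cov[\bm g]$ is bounded,
\[
\Ucal(\bP_n)^{1/2}\ge\|(I-P_n)\chi\bm z_n\|_{L^2}-o(1)\ge\|(I-P_n)\bm w^{1/2}\|_{L^2}-\sqrt{2\varepsilon}-o(1).
\]

\emph{Step 4: conclusion.} By weak operator convergence and von Neumann's trace inequality,
\[
\|(I-P_n)\bm w^{1/2}\|_{L^2}^2\to\int\tr\big(\bm w(\bm I-\bm T)\big)\,ds\ge\sum_j\int w_j(1-\sin\theta_j)\,ds.
\]
By \eqref{eq:budget} the right-hand side is at least $F(a)$. Letting $\varepsilon\downarrow0$ proves the first statement. The second follows by applying the first along subsequences, since $F(a)>0$ for $a<\ell/4$.\qed

\subsection{Proof of Theorem~\ref{thm:sine}}
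By \eqref{eq:norms}, every feasible loading matrix has $\dtot\le K_n\delta_n$ and $\dmax\le\sqrt{K_n}\,\delta_n\to0$. Theorem~\ref{thm:cons} shows that the lower limit in \eqref{eq:main} is at least $F(a)$. It remains to construct loadings with $\dmax\le\delta_n$ and rank at most $K_n$ whose loss approaches $F(a)$.

Fix $a'\in(0,a)$ and $\varepsilon\in(0,1/3)$ with $a'+\varepsilon<(1-3\varepsilon)a$. There is $\zeta>0$ with
\begin{equation}\label{eq:zeta}
\sum_j\int\vartheta_\zeta(w_j)\,ds\le2\pi a',\qquad\sum_j\int w_j\big(1-\sin\vartheta_\zeta(w_j)\big)\,ds\le F(a')+\varepsilon.
\end{equation}
For $a'<\ell/4$ this is \eqref{eq:water}, and otherwise any small $\zeta$ will do. The rounded rule $\vartheta\coloneqq\varepsilon\lfloor\vartheta_\zeta/\varepsilon\rfloor$ takes finitely many values and vanishes on $[0,\zeta]$.

We put the $r$ components set aside into the factor space. They have zero discrepancy, and we replace $\bm Y$ by its projection on the retained components. Then $\bm Y^\top\varphi(\bm H)\bm Y=\int\varphi\,d\bm\nu_n$ for every function $\varphi$.

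\emph{Step 1: blocks.} For each positive value $\theta$ of $\vartheta$, take the filter $\gamma$ and the spacing $p$ of Lemma~\ref{lem:filter}. Choose an integer $N$ so large that, for each such $\theta$, one can select between $(1-\varepsilon)N/p$ and $N/p$ of the translates $\gamma_k$ with support in $[0,N]$. Consider the selected functions $\gamma_k$ and $(s-kp)\gamma_k$ for all these $\theta$, and let $\mathcal T$ be the finite set consisting of them and their pairwise products, squares included. All members of $\mathcal T$ are Lipschitz and vanish outside $(0,N)$.

Put $u\coloneqq(1-3\varepsilon)\delta_n$, so that $u\to0$ and $h_n/u\to0$. Partition $\R$ into half-open blocks $J$ of length $Nu$. Let $\bm w_J$ be the average of $\bm w$ over $J$, and let $\overline{\bm w}$ be the resulting step function, which converges to $\bm w$ in $L^1$. Write $\varphi_J(s)\coloneqq\varphi((s-\inf J)/u)$ and
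\[
e_J\coloneqq\sum_{\varphi\in\mathcal T}\Big\|\int\varphi_J\,d\bm\nu_n-\bm w_J\int\varphi_J\,ds\Big\|_1.
\]
Call $J$ \emph{regular} if $e_J\le\eta u$, for a constant $\eta>0$ that is fixed in the next step.

\emph{Step 2: the factor space of a regular block.} Let $\omega_j$ and $\bm o_j$ be the eigenvalues and orthonormal eigenvectors of $\bm w_J$, and let $\theta_j\coloneqq\vartheta(\omega_j)$. For each $j$ with $\theta_j>0$, which implies $\omega_j\ge\zeta$, and each selected translate $\gamma_k$ for the angle $\theta_j$, define
\[
\bm z_{jk}\coloneqq(u\omega_j)^{-1/2}(\gamma_k)_J(\bm H)\bm Y\bm o_j,\qquad s_{jk}\coloneqq\inf J+ukp,
\]
with $p=2\pi/\theta_j$. Let $\bm P_J$ project onto the span of these vectors. Their number is at most $\sum_jN\theta_j/(2\pi)\le mN/4$.

By regularity, the inner product of $\bm z_{jk}$ and $\bm z_{j'k'}$ differs by at most $\eta/\zeta$ from $\int\gamma_k\gamma_{k'}$ if $j=j'$, and from zero otherwise. The same holds for the vectors $u^{-1}(\bm H-s_{jk}\bm I)\bm z_{jk}$ with the functions $(s-kp)\gamma_k$. Likewise, $(u\omega_j)^{-1/2}\bm z_{jk}^\top\bm Y\bm o_j$ differs from $\int\gamma$ by at most $\eta/\zeta$. Lemma~\ref{lem:filter} therefore gives, for all real coefficients $\bm c$,
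\begin{gather*}
(1-\varepsilon-\eta')|\bm c|\le\Big|\sum c_{jk}\bm z_{jk}\Big|\le(1+\eta')|\bm c|,\\
\Big|\sum c_{jk}(\bm H-s_{jk}\bm I)\bm z_{jk}\Big|\le(1+\eta')\,u\,|\bm c|,
\end{gather*}
where $\eta'\to0$ as $\eta\to0$, uniformly in $n$ and in the regular blocks. The lower bound and the second line bound the leakage by $u(1+\eta')/(1-\varepsilon-\eta')$. The upper bound in the first line gives $|\bm P_J\bm Y\bm o_j|^2\ge(1+\eta')^{-2}\sum_k(\bm z_{jk}^\top\bm Y\bm o_j)^2$. Since $(1-\varepsilon)^2>1-3\varepsilon$, we can fix $\eta$ so small that on every regular block
\begin{equation}\label{eq:block}
\|(\bm I-\bm P_J)\bm H\bm P_J\|_\infty\le\frac u{1-2\varepsilon},\qquad\|\bm P_J\bm Y\|_2^2\ge(1-3\varepsilon)\,|J|\sum_j\omega_j\sin\theta_j.
\end{equation}

\emph{Step 3: most blocks are regular.} Let $\Omega$ be a finite union of bounded open intervals. We claim that
\begin{equation}\label{eq:errors}
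\sum_{J:\,J\cap\Omega=\emptyset}e_J\le C\tr\bm\nu_{\rm s}(\R\setminus\Omega)+o(1),
\end{equation}
with $C$ depending only on $\mathcal T$. To see this, replace $\bm\nu_n$ in the definition of $e_J$ successively by $\bm\nu_n^{h_n}ds$, by $\bm\nu^{h_n}ds$, by $\bm\nu$, by $\bm w\,ds$ and by $\overline{\bm w}\,ds$, after which nothing is left. The first and third replacements change the sum by $O(h_n/u)$, because each $\varphi_J$ has Lipschitz constant $O(1/u)$ and an interval of length $h_n$ meets at most two blocks. The second changes it by $o(1)$, by \eqref{eq:res}. The fourth gives the term in \eqref{eq:errors}, and the fifth is $o(1)$.

The irregular blocks disjoint from $\Omega$ have total length at most $N/\eta$ times the sum in \eqref{eq:errors}. The blocks that meet $\Omega$ have total length $|\Omega|+o(1)$. Since $\bm\nu_{\rm s}$ is singular, $|\Omega|$ and $\tr\bm\nu_{\rm s}(\R\setminus\Omega)$ can both be made arbitrarily small. Fix $\Omega$ so that $m|\Omega|\le\varepsilon$, so that $\tr\bm\nu_{\rm s}(\R\setminus\Omega)\le\varepsilon$, and so that for large $n$ the integral of $\tr\bm w$ over all blocks that are irregular or meet $\Omega$ is at most $\varepsilon$.

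\emph{Step 4: assembly.} The factor space is the sum of three kinds of pieces. The first is the span of the components set aside. The second is $\Ima\bm P_J$, for each regular block disjoint from $\Omega$. For the third, cut each block that meets $\Omega$ into $N$ cells $E$ of length $u$, and take $\Ima(1_E(\bm H)\bm Y)$ for each cell. The pieces lie in mutually orthogonal invariant subspaces of $\bm H$.

By Lemma~\ref{lem:leak}(ii) and \eqref{eq:block}, the largest discrepancy is at most $(1+o(1))u/(1-2\varepsilon)$ on a regular block, uniformly over blocks, and at most $\sinh(u/2)$ on a cell. By Lemma~\ref{lem:leak}(iii), $\dmax\le\delta_n$ for large $n$.

The ordered eigenvalues $\overline w_j$ of $\overline{\bm w}$ converge to $w_j$ in $L^1$. The functions $\vartheta_\zeta(v)$ and $v\sin\vartheta_\zeta(v)$ are continuous and bounded by a multiple of $v$. Their integrals at $\overline w_j$ therefore converge to their integrals at $w_j$. By \eqref{eq:zeta} the dimension of the factor space is at most
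\[
r+\frac1{2\pi u}\sum_j\int\vartheta_\zeta(\overline w_j)\,ds+\frac{m|\Omega|+o(1)}u\le\frac{a'+\varepsilon+o(1)}{(1-3\varepsilon)\delta_n},
\]
which is at most $K_n$ for large $n$.

Finally, \eqref{eq:res} implies that $\bm\nu_n\to\bm\nu$ weakly. The cells capture a variance of at least $\tr\bm\nu_n(\Omega)\ge\tr\bm\nu_{\rm s}(\R)-\varepsilon-o(1)$. By \eqref{eq:block} and $\sin\vartheta\ge\sin\vartheta_\zeta-\varepsilon$, the regular blocks capture at least
\[
(1-3\varepsilon)\Big(\sum_j\int w_j\sin\vartheta_\zeta(w_j)\,ds-\varepsilon\int\tr\bm w\,ds-\varepsilon\Big)-o(1).
\]
Subtract both from $\|\bm Y\|_2^2=\tr\bm\nu(\R)+o(1)$. By \eqref{eq:U} and \eqref{eq:zeta},
\[
\limsup_n\Ucal\le F(a')+\varepsilon\Big(3+4\int\tr\bm w\,ds\Big).
\]
Let $\varepsilon\downarrow0$ and then $a'\uparrow a$, and use the continuity of $F$ at $a$.\qed

\subsection{Proofs for Example~\ref{ex:run} and Corollary~\ref{cor:gls}}\label{app:examples}
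In both cases we verify \eqref{eq:res} in probability. Passing to almost surely convergent subsequences then gives \eqref{eq:main} in probability.

We use the following estimate. Let $s_1,\dots,s_n$ lie in a fixed compact interval, and let $N(s)$ count those in $(s-h,s]$, for $h\le1$. Place at the points $s_i$ independent masses $X_i/n$, where the $X_i$ have mean zero and bounded variance. The moving average of this signed measure has expected $L^1$ norm at most
\begin{equation}\label{eq:noise}
\frac C{nh}\int\sqrt{N(s)}\,ds=O\big((nh)^{-1/2}\big),
\end{equation}
by the Cauchy--Schwarz inequality and $\int N=nh$.

\emph{Example~\ref{ex:run}.} Here $\bm Y=\bS^{-1/2}\bm B\bm A+n^{-1/2}\bS^{-1/2}\bm Z$. It is bounded, since $\|\bS^{-1/2}\bm B\|_\infty\le1$ and $\|\bm Z\|_2^2/n\to m$. Set aside the $r$ largest components, and let $\bm E$ project onto the others. By interlacing, their eigenvalues lie between the smallest and the largest $\sigma_i^2$. With $\bm D=\diag(\sigma_i^2)$, the identity $\bm E\bm B=(\bm E\bS-\bm E\bm D)\bm B(\bm B^\top\bm B)^{-1}$ shows that $\|\bm E\bm B\|_\infty\to0$. Up to $o(1)$ in total variation, $\bm\nu_n$ therefore has masses $\bm\xi_i\bm\xi_i^\top/(n\lambda_i)$ at the points $\log\lambda_i$, where the $\bm\xi_i=\bm Z^\top\bm p_i$ are independent standard normal vectors given $\bS$.

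We now bound the changes in the $L^1$ norm of the moving average. Replacing $\bm\xi_i\bm\xi_i^\top$ by $\bm I_m$ costs $O((nh)^{-1/2})$ in expectation, by \eqref{eq:noise}. Taking the weight $e^{-s}$ out of the average costs $O(h)$. Replacing the retained $\lambda_i$ by the $\sigma_i^2$ changes each count by $O(r)$, by interlacing, and so costs $O((nh)^{-1})$. Replacing the empirical distribution of the $\log\sigma_i^2$ by $\varpi$ costs $O((nh)^{-1/2})$ in expectation, by the binomial variance and the same calculation as in \eqref{eq:noise}. The choice $h_n=(nK_n)^{-1/2}$ gives \eqref{eq:res} with the limit \eqref{eq:exspec}.

\emph{Corollary~\ref{cor:gls}.} The weighted economy has covariance matrix $\bS'=\bm S\bS\bm S$ and standardized targets $\bm Y'=\bS'^{1/2}\bm S^{-1}\bm\Gamma$. The matrix $\bm O\coloneqq\bS'^{-1/2}\bm S\bS^{1/2}$ is orthogonal, and
\[
\bm O^\top\bS'\bm O=\bm W^{-1},\qquad\bm O^\top\bm Y'=\bS^{1/2}\bm\Gamma,\qquad\text{where }\bm W\coloneqq\bS^{-1/2}\hat\bS\bS^{-1/2}.
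\]
Here $\bm W$ is a normalized standard Wishart matrix, and $\bS^{1/2}\bm\Gamma$ has nonrandom orthonormal columns. The eigenvectors of $\bm W$ can be taken Haar distributed and independent of the eigenvalues. In the eigenbasis the targets thus have the law of $\bm Z(\bm Z^\top\bm Z)^{-1/2}$, for an independent standard normal $n\times m$ matrix $\bm Z$ with rows $\bm\xi_i^\top$. Up to $o(1)$ in total variation, $\bm\nu_n$ has masses $\bm\xi_i\bm\xi_i^\top/n$ at the points $-\log\lambda_i(\bm W)$.

We use the eigenvalue rigidity of \citet[Theorem~3.3]{py14} in the following form. For every $\varepsilon'>0$, with probability tending to one, the empirical distribution function of the eigenvalues of $\bm W$ is uniformly within $n^{-1+\varepsilon'}$ of the Marchenko--Pastur distribution function with ratio $n/(T-1)$, and the extreme eigenvalues are within $\varepsilon'$ of $(1\pm\sqrt c)^2$. The Marchenko--Pastur law is continuous in total variation in its ratio. We may assume $\varepsilon<1$. Take $h_n=n^{-1+\varepsilon/2}$ and a small $\varepsilon'<\varepsilon/2$. Together with \eqref{eq:noise}, this gives \eqref{eq:res} with the stated density. The Marchenko--Pastur density is positive exactly between $(1-\sqrt c)^2$ and $(1+\sqrt c)^2$. Hence
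\[
\ell=m\log\frac{(1+\sqrt c)^2}{(1-\sqrt c)^2}=4m\artanh\sqrt c.\tag*{\qed}
\]

\subsection{Proof of Corollary~\ref{cor:rank}}
Suppose that $\dmax(\bP_n)\to0$ along a subsequence. As the rank of $\bm\beta_n-\bP_n$ is bounded, $\dtot(\bP_n)\to0$ along it. Theorem~\ref{thm:cons} with $a=0$ then gives $\liminf\Ucal(\bP_n)\ge F(0)=\int\tr\bm w$ along the subsequence, contrary to the hypothesis. The second claim follows from \eqref{eq:norms}.\qed

\subsection{Proof of Corollary~\ref{cor:gap}}
Here $\bm Y=\bm\mu/|\bm\mu|$, so $\Ucal(\bP)=|(\bm I-\bm P)\bm\mu|^2/|\bm\mu|^2$. Since $\bm H$ is bounded, the exponential series gives $\|[\bm P,e^{-\bm H/2}]\|_\infty\le C\|\bm L\|_\infty$. Every unit vector in $\Ima\bP$ is the image under $e^{-\bm H/2}$ of a bounded vector in the factor space. The two spaces have the same dimension, so by Lemma~\ref{lem:leak}(i),
\[
\|\bm P-\bP\bP^\top\|_\infty=\|(\bm I-\bm P)\bP\|_\infty\le C'\dmax(\bP).
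\]
On the feasible set $\dmax\le\sqrt{K_n}\,\delta_n\to0$. The squared risk-premium gap and $\Ucal$ therefore differ by $o(1)$, uniformly on that set, and Theorem~\ref{thm:sine} applies.\qed

\end{document}
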